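# A Short Proof of the Fractal Generalization Bound for Stochastic Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camuto et al. (2021) bound the generalization error of a stochastic optimization algorithm by the Hausdorff dimension of its invariant measure. Their proof combines dimension theory, two applications of Egoroff's theorem, and a decomposition over the values of the dimension. We prove their theorem with a Chernoff bound and one sum over a grid, and obtain a stronger inequality with an explicit sample size. Their stability assumption is stated for all Borel sets, and we read it, as their proof requires, to include sets chosen from the invariant measure. We also settle the weaker reading in which stability holds for only one sequence of sets. Under that reading the statement is false. It becomes true, again with a short proof, under a covering condition at unit scale, for which we find the sharp constant.

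## 1 Introduction

A learning problem is specified by a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ and an unknown distribution $\pi$ on $\mathcal Z$. The learner wants a small population risk but observes only the empirical risk:
$$
\mathcal R(w):=\mathbb E_{z\sim\pi}[\ell(w,z)],\qquad \hat{\mathcal R}(w,\mathbf S_n):=\frac1n\sum_{i=1}^n\ell(w,z_i).
$$
Here $\mathbf S_n$ consists of the first $n$ terms of an i.i.d. sequence $\mathbf S\sim\pi^\infty$. The *generalization error* is $\mathcal G_n(w):=|\hat{\mathcal R}(w,\mathbf S_n)-\mathcal R(w)|$.

Constant step-size stochastic gradient descent (SGD) and many of its variants have the form
$$
w_k=h_{U_k}(w_{k-1};\mathbf S_n),
$$
where the mini-batch indices $U_k$ are i.i.d. on a finite set. Such a recursion is an *iterated function system* (IFS). Let $\mu_n:=\mu_{W|\mathbf S_n}$ be its invariant measure, let $\alpha_n$ be the upper Hausdorff dimension of $\mu_n$, and draw $W\sim\mu_n$. The main result of Camuto et al. [1, Theorem 1] states that, for large $n$ and with probability at least $1-2\zeta$,
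$$
\mathcal G_n(W)\le 8\nu\sqrt{\frac{\alpha_n\log^2(nL^2)}{n}+\frac{\log(13M/\zeta)}{n}}. \tag{1}
$$
The constants $L$, $\nu$ and $M$ come from Lipschitz, tail and stability assumptions, respectively.

Their proof adapts that of Şimşekli et al. [2]. It first extracts a set of large $\mu_n$-measure whose Minkowski dimension is close to $\alpha_n$. It then applies Egoroff's theorem twice to estimate the covering numbers of this set, and takes a union bound on each of many slices of the range of $\alpha_n$.

Later work gave other routes to related bounds. Hodgkinson et al. [3] combine chaining with total mutual information, and Sefidgaran and Zaidi [4] recover the bound of [2] through compressibility. Dupuis et al. [5, 6] treat data-dependent dimensions. They recognize that the box-counting limit need not be uniform in $n$, and either let the covering scale depend on $n$ or add an assumption. Park et al. [7] and Sachs et al. [8] give non-asymptotic bounds for SGD under convexity conditions. These results have different hypotheses or conclusions from [1, Theorem 1], of which we know no other proof.

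Our argument rests on the max-information principle of Dwork et al. [9]: an event that is unlikely for each fixed output remains unlikely for an output that depends weakly on the data. The same principle is used in [3, 5], and [3] notes that a one-point hypothesis set gives a purely information-theoretic bound. We observe that the stability assumption of [1] already allows this principle to be applied to $W$.

We obtain three results.

- We prove (1) under the assumptions of [1], with the same constants and without dimension theory (Theorem 1).
- If stability is assumed for only one sequence of sets, we prove (1) under an additional covering condition (Theorem 2). This condition is weaker than an estimate asserted in the proof in [1].
- We show that the additional condition cannot be dropped and that its constant is sharp (Proposition 1).

**Notation and preliminaries.** $B_d(x,r)$ is the closed ball with center $x$ and radius $r$, and $|T|$ is the cardinality of $T$. Probabilities refer to the joint law of $(\mathbf S,W)$. We fix $\zeta\in(0,1/2)$. As in [1], the problem $(d,\ell,\pi)$ does not change with $n$, and all functions and sets are assumed measurable. References to [1] are to its arXiv version of June 2021.

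## 2 Technical Background on Dimensions and Covers

**Hausdorff dimension of a measure.** We write
$$
\alpha_n:=\inf\{\dim_{\mathrm H}A:\mu_n(A)=1\},\qquad D_n:=\alpha_n\log^2(nL^2).
$$
Our upper bounds use nothing about this definition except $0\le\alpha_n\le d$.

**Grid covers.** For $\beta>0$, let $N_\beta$ be the set of points whose coordinates are odd multiples of $\beta/(2\sqrt d)$. For $A\subset\mathbb R^d$, put
$$
N_\beta(A):=\{v\in N_\beta: B_d(v,\beta)\cap A\ne\emptyset\}.
$$
The half-open cubes $Q_v$ of side $\beta/\sqrt d$ centered at the points $v\in N_\beta$ partition $\mathbb R^d$. Every point of $Q_v$ lies within $\beta/2$ of $v$.

**Covers at unit scale.** For a bounded set $A$, let $\operatorname{Cov}(A)$ be the least number of closed balls of radius $1$ that cover $A$.

## 3 Generalization Bounds for the Invariant Measure

We recall the three assumptions of [1] and then state our bounds. Complete proofs are in Appendix B. Let $L_i$ be the Lipschitz constant of $h_i(\cdot;\mathbf S_n)$ and let $p_i:=\mathbb P(U_k=i)>0$.

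**H1.** *Almost surely, for every $n$, we have $\sum_ip_iL_i<\infty$ and $\sum_ip_i\log L_i<0$, and $\log\mu_n(B_d(w,r))/\log r$ converges as $r\to0$ for $\mu_n$-almost every $w$.*

The first two conditions give a unique invariant measure [10]. We need H1 only so that $\mu_n$ is defined.

Next, let $\mathfrak F$ be the $\sigma$-algebra generated by all the variables $\hat{\mathcal R}(w,\mathbf S_n)$. For a Borel set $A$, possibly random, let $\mathfrak G(A)$ be generated by the events $\{v\in N_\beta(A)\}$ with $\beta\in\mathbb Q_{>0}$ and $v\in N_\beta$. Call $A$ *$M$-stable* if
$$
\mathbb P(F\cap G)\le M\,\mathbb P(F)\,\mathbb P(G)\qquad\text{for all }F\in\mathfrak F,\ G\in\mathfrak G(A). \tag{2}
$$

**H2.** *There is $M\ge1$ such that, for every $n$, every Borel set $A=A(\mu_n)$ is $M$-stable.*

In [1], inequality (2) is required "for all Borel sets $A$". For deterministic sets it is vacuous, and the proof in [1] applies it to a set chosen from $\mu_n$. We have therefore written this dependence explicitly. Allowing arbitrary dependence on the data would only strengthen the assumption.

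The set used in [1] is an arbitrary bounded set of large $\mu_n$-measure whose Minkowski dimension is at most slightly above $\alpha_n$. Requiring (2) for every such choice is equivalent to H2 (Appendix B.2). Requiring it for just one choice is treated in Theorem 2.

**H3.** *The loss is $L$-Lipschitz in $w$ and $(\nu,\kappa)$-sub-exponential: for all $w$ and $|\lambda|<1/\kappa$,*
$$
\log\mathbb E_{z\sim\pi}\,e^{\lambda(\ell(w,z)-\mathcal R(w))}\le\nu^2\lambda^2/2 .
$$

This is the standard normalization, and the one used in the proof in [1]. The statement there prints $\kappa$ in place of the denominator $2$. Appendix B.2 covers that version too.

Finally, [1] assumes the growth condition
$$
\alpha_n\log n/\log\log n\to\infty\quad\text{almost surely}. \tag{3}
$$

**Theorem 1.** *Assume H1–H3. For every $n\ge2\kappa^2\nu^{-2}\log(M/\zeta)$, with probability at least $1-2\zeta$,*
$$
\mathcal G_n(W)\le\nu\sqrt{\frac{2\log(M/\zeta)}{n}}. \tag{4}
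$$
*In particular, (1) holds with the same probability, whether or not (3) is satisfied.*

The simplification comes from weighting each grid cube by its $\mu_n$-mass. The weights sum to one, so the cubes never have to be counted. The theorem also shows that, under H2, the dimension term in (1) is unnecessary.

Suppose now that only one sequence of bounded Borel sets $A_n$, which may depend on the data, is known to be stable. We then need to limit how widely these sets spread.

**H4.** *For some $0<c<32$, the events $E_n:=\{W\in A_n,\ \log\operatorname{Cov}(A_n)\le cD_n\}$ satisfy $\liminf_n\mathbb P(E_n)>1-2\zeta$.*

**Theorem 2.** *Assume H1, H3 and (3). If the sets $A_n$ are $M$-stable and satisfy H4, then for all sufficiently large $n$, (1) holds with probability at least $1-2\zeta$.*

A condition at unit scale suffices because refining the cover to scale $1/n$ adds only $O(d\log n)$ to the logarithm of its size. By (3), this is $o(D_n)$. When the iterates grow at most polynomially, no stability assumption is needed at all.

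**Corollary 1.** *Assume H1, H3 and (3), and suppose that $\mathbb P(\|W\|>n^q)\to0$ for some $q>0$. Then for all sufficiently large $n$, (1) holds with $M=1$ with probability at least $1-2\zeta$.*

## 4 An Explicit Example on Cantor Sets

The following example has a bounded loss and uniformly contracting maps. Its invariant measure has a support that does not depend on the data. It is a general IFS, as permitted in [1], and is not SGD on the given loss.

**Proposition 1.** *Let $c>32$ and $s:=\log2/\log3$. There are a learning problem and an IFS, with $d=L=1$, $\nu=1/2$ and $\kappa=2$, such that:*

1. *H1 and H3 hold, and $\alpha_n=s$, so (3) holds.*
2. *The support $A_n$ of $\mu_n$ is deterministic, hence $1$-stable. It is compact, has Minkowski dimension $s$, and satisfies $\log\operatorname{Cov}(A_n)\le cD_n$.*
3. *For every fixed $M$ and $\zeta$, the probability that (1) holds tends to $0$.*

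Thus $32$ in H4 cannot be replaced by a larger number. Moreover, $A_n$ has every property required of the sets in [1, Proposition 1]. So [1, Theorem 1] is false if stability is assumed only for deterministic sets, only for the supports, or only for one choice of those sets. Adding $\alpha_n$ and $\mu_n(A_n)$ to the generators of $\mathfrak G(A_n)$ does not help, since both are constant here.

**Relation to the original proof.** The proof in [1] invokes stability for only one sequence of sets, so the example points to a gap in it. After each use of Egoroff's theorem, that proof passes from a bound of the form $\min\{1,|y_n|\}\le\varepsilon\log\log n$ to $|y_n|\le\varepsilon\log\log n$. This step requires $\varepsilon\log\log n<1$, which is not established.

The estimate claimed there is
$$
\log|N_{\beta_n}(A_n)|=O\big((\alpha_n+\log\log n)\log n\big),\qquad \beta_n\asymp n^{-1/2},
$$
together with $W\in A_n$, outside an event of probability at most $\zeta+\zeta/2+\zeta/(2+4e)<2\zeta$. By (3), the right-hand side is $o(D_n)$, so this estimate implies H4. Theorem 2 therefore covers every case in which the estimate is correct.

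## 5 Conclusion

Under H2, the bound of [1] follows from concentration at a single point and a weighted sum over a grid. With stability for only one sequence of sets, the bound can fail, and it is restored by a covering condition at unit scale.

Two limitations remain. First, stability is restrictive in both forms: taking $F=G$ in (2) shows that an event in $\mathfrak F\cap\mathfrak G(A)$ has probability $0$ or at least $1/M$. Second, the sample size required in Theorem 2, unlike that in Theorem 1, depends on $d$ and on the rates in (3) and H4.

---

# Appendix

Appendix A collects three standard facts. The upper bounds use only the first. Appendix B contains the proofs.

## A Existing Results

**Chernoff bound** (see [11, Proposition 2.9]). Put $t_n(x):=\max\{\nu\sqrt{2x/n},\,2\kappa x/n\}$. Under H3, for every fixed $w$ and $x>0$,
$$
\mathbb P\big(\mathcal G_n(w)>t_n(x)\big)\le2e^{-x}. \tag{5}
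$$
Indeed, Markov's inequality bounds each tail at level $t$ by $\exp(n\nu^2\lambda^2/2-n\lambda t)$ for $0<\lambda<1/\kappa$. Letting $\lambda\uparrow\min\{t/\nu^2,1/\kappa\}$ gives the bound $\exp(-\frac n2\min\{t^2/\nu^2,t/\kappa\})$, which is at most $e^{-x}$ at $t=t_n(x)$.

**Cantor measure** [12]. Let $X=\sum_{i\ge1}\sigma_i3^{-i}$, where the $\sigma_i$ are independent and uniform on $\{0,2\}$. The support of its law is the middle-third Cantor set $\mathcal C$. This set has Hausdorff and Minkowski dimension $s=\log2/\log3$, and every subset of positive mass has Hausdorff dimension $s$. Also, $\mathbb P(|X-x|\le r)\asymp r^s$ for $x\in\mathcal C$ and $0<r\le1$.

**Binomial lower bound** [13, Theorem 11.1.4]. For $0\le m\le n$,
$$
2^{-n}\binom nm\ge(n+1)^{-2}e^{-n\psi(m/n)},\qquad \psi(p):=p\log(2p)+(1-p)\log(2-2p). \tag{6}
$$
Taylor expansion gives $\psi(1/2-u)=(2+o(1))u^2$ as $u\to0$.

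## B Postponed Proofs

### B.1 Proof of Theorem 1

Put $x:=\log(M/\zeta)$ and fix a rational $\beta>0$. For $v\in N_\beta$, the event $F_v:=\{\mathcal G_n(v)>t_n(x)\}$ belongs to $\mathfrak F$, and $\mathbb P(F_v)\le2\zeta/M$ by (5).

For $r\in(0,1)$, let $A=\{v\}$ if $\mu_n(Q_v)>r$, and $A=\emptyset$ otherwise. Then $\{v\in N_\beta(A)\}=\{\mu_n(Q_v)>r\}$, so H2 gives
$$
\mathbb P\big(F_v\cap\{\mu_n(Q_v)>r\}\big)\le2\zeta\,\mathbb P\big(\mu_n(Q_v)>r\big).
$$
Integrating over $r$ yields $\mathbb E[\mathbf 1_{F_v}\,\mu_n(Q_v)]\le2\zeta\,\mathbb E[\mu_n(Q_v)]$.

Since $\mathcal G_n$ is $2L$-Lipschitz, we have $\mathcal G_n\le\mathcal G_n(v)+L\beta$ on $Q_v$. The cubes partition $\mathbb R^d$, and $W$ has law $\mu_n$ given $\mathbf S$. Hence
$$
\mathbb P\big(\mathcal G_n(W)>t_n(x)+L\beta\big)\le\sum_{v\in N_\beta}\mathbb E[\mathbf 1_{F_v}\,\mu_n(Q_v)]\le2\zeta\sum_{v\in N_\beta}\mathbb E[\mu_n(Q_v)]=2\zeta .
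$$
Let $\beta\downarrow0$. For $n\ge2\kappa^2x/\nu^2$ we have $t_n(x)=\nu\sqrt{2x/n}$, which proves (4). The right-hand side of (4) is at most that of (1). ∎

### B.2 Other formulations of the assumptions

These two remarks concern the comparison with [1] and are not used in B.1.

**Stability.** Fix $n$, $\delta\in(0,1)$ and $\varepsilon>0$. Call $A(\mu_n)$ *admissible* if it is bounded, has $\mu_n$-measure at least $1-\delta$, and has upper Minkowski dimension at most $\alpha_n+\varepsilon$. Suppose that an admissible set $A^0$ is given and that all admissible sets are $M$-stable.

Let $E$ be an event determined by $\mu_n$, and let $v\in N_1$. Define $A=A^0\cup\{v\}$ on $E$ and $A=A^0$ otherwise. Then $A$ is admissible, and $\{v\in N_1(A)\}=E\cup\{v\in N_1(A^0)\}$. So for $F\in\mathfrak F$,
$$
\mathbb P(F\cap E)\le M\,\mathbb P(F)\big[\mathbb P(E)+\mathbb P(v\in N_1(A^0))\big].
$$
Because $A^0$ is bounded, the last probability tends to $0$ as $\|v\|\to\infty$. Thus (2) holds for every event determined by $\mu_n$, which gives H2. The converse is immediate.

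**Normalization of H3.** If the bound in H3 is $\nu^2\lambda^2/\kappa$, our version of H3 holds with $\nu':=\nu\sqrt{2/\kappa}$. For large $n$, Theorem 1 with $\zeta/2$ in place of $\zeta$ gives $\mathcal G_n(W)\le\nu'\sqrt{2\log(2M/\zeta)/n}$ with probability at least $1-\zeta$. By (3), $D_n\to\infty$ almost surely. So for large $n$ this bound is below $8\nu\sqrt{D_n/n}$ with probability at least $1-\zeta$, and (1) follows with the original $\nu$.

Under this normalization, Theorem 2 holds with $16\kappa$ in place of $32$, by the same proof, and Corollary 1 is unchanged.

### B.3 Proof of Theorem 2

Let $n\ge2$ and $K:=N_{1/n}(A_n)$. This is a finite subset of a countable grid, so it takes countably many values. For each nonempty finite $T\subset N_{1/n}$, define
$$
F_T:=\Big\{\max_{v\in T}\mathcal G_n(v)>t_n\big(\log(n|T|)\big)\Big\}\in\mathfrak F .
$$
By (5) and a union bound, $\mathbb P(F_T)\le2/n$. Since $\{K=T\}\in\mathfrak G(A_n)$, the event $\Gamma_n:=\bigcup_T(F_T\cap\{K=T\})$ satisfies
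$$
\mathbb P(\Gamma_n)\le M\sum_T\mathbb P(F_T)\,\mathbb P(K=T)\le 2M/n .
$$

Every point of $K$ is within distance $2$ of the center of a ball in a minimal unit cover of $A_n$. The grid spacing is $1/(n\sqrt d)$, so $|K|\le\operatorname{Cov}(A_n)(5n\sqrt d)^d$. If $W\in A_n$, the center of the cube containing $W$ belongs to $K$. Therefore, on $E_n\setminus\Gamma_n$,
$$
\mathcal G_n(W)\le Y_n:=t_n\big(cD_n+\log n+d\log(5n\sqrt d)\big)+L/n .
$$

Almost surely, $\log n=o(D_n)$ by (3), and $D_n\le d\log^2(nL^2)=o(n)$. Consequently
$$
\frac{Y_n}{\nu\sqrt{D_n/n}}\to\sqrt{2c}<8\quad\text{almost surely}.
$$
The probability that (1) fails is thus at most $1-\mathbb P(E_n)+2M/n+o(1)$. By H4, this is less than $2\zeta$ for large $n$. ∎

### B.4 Proof of Corollary 1

The balls $A_n=B_d(0,n^q)$ are deterministic, hence $1$-stable. Also, $\log\operatorname{Cov}(A_n)=O(\log n)=o(D_n)$ almost surely. So $\mathbb P(E_n)\to1$ with $c=1$, and Theorem 2 applies. ∎

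### B.5 Proof of Proposition 1

The construction uses the classical way of overfitting a finite class: select the best of many independent coordinates. We arrange that the selection changes the weights of the invariant measure but not its support.

**The loss.** Let $z=(z(j))_{j\ge1}$ be a sequence of independent fair bits. Set $\ell(w,z)=z(j)$ for $w\in[2j,2j+1]$, interpolate linearly between these intervals, and set $\ell(w,z)=z(1)$ for $w\le2$. This loss is $1$-Lipschitz, takes values in $[0,1]$, and has $\mathcal R\equiv1/2$. Hoeffding's lemma bounds its centered log-moment generating function by $\lambda^2/8$. So H3 holds with $\nu=1/2$ and $\kappa=2$, in either normalization.

**The IFS.** Put $J:=\lfloor\exp(cs\log^2n)\rfloor$, and let $j^*$ be the least minimizer of $\hat{\mathcal R}(2j,\mathbf S_n)$ over $1\le j\le J$. Define
$$
g_{j,\sigma}(w):=2j+\frac{\operatorname{dist}(w,2\mathbb Z)+\sigma}{3},\qquad 1\le j\le J,\quad\sigma\in\{0,2\}.
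$$
At each step apply $g_{I,\sigma}$, where $\sigma$ is uniform and independent of $I$. The index $I$ is drawn uniformly from $\{1,\dots,J\}$ with probability $1/(n+1)$, and equals $j^*$ otherwise.

All these maps are $1/3$-Lipschitz. Listing $g_{j^*,0}$ and $g_{j^*,2}$ separately gives $2J+2$ maps whose selection probabilities do not depend on the data. For large $n$ we have $2J+2\le\binom n{\lfloor n/2\rfloor}$, so after repeating maps and splitting their probabilities, they can be indexed by mini-batches as in [1].

**The invariant measure.** Let $X$ have the Cantor law, independently of $(I,\sigma)$. Then $\operatorname{dist}(2I+X,2\mathbb Z)=X$, and $(X+\sigma)/3$ has the same law as $X$. Hence the law of $2I+X$ is invariant, and it equals $\mu_n$ by uniqueness.

Thus $\mu_n$ is a mixture, with positive weights, of $J$ separated translates of the Cantor measure. Its support is the deterministic set
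$$
A_n=\bigcup_{j=1}^J(2j+\mathcal C).
$$
By Appendix A, the local dimension of $\mu_n$ is $s$ at every point of $A_n$, and both $\alpha_n$ and the Minkowski dimension of $A_n$ equal $s$. In particular, $D_n=s\log^2n$ and $\operatorname{Cov}(A_n)\le J\le e^{cD_n}$. This proves the first two claims.

**The generalization error.** Fix $a\in(32,c)$ and put $u_n:=\sqrt{aD_n/(2n)}$. The variables $n\hat{\mathcal R}(2j,\mathbf S_n)$, $1\le j\le J$, are independent and $\mathrm{Binomial}(n,1/2)$. Since $u_n\to0$, $nu_n\to\infty$ and $\log n=o(D_n)$, inequality (6) with $m=\lfloor n(1/2-u_n)\rfloor$ gives
$$
\rho_n:=\mathbb P\big(\hat{\mathcal R}(2,\mathbf S_n)\le1/2-u_n\big)\ge e^{-(a+o(1))D_n}.
$$
As $a<c$, we have $J\rho_n\to\infty$, and therefore
$$
\mathbb P\big(\mathcal G_n(2j^*)<u_n\big)\le(1-\rho_n)^J\to0 .
$$
With probability at least $n/(n+1)$, the point $W$ lies in $[2j^*,2j^*+1]$, where $\mathcal G_n$ is constant. So, with probability tending to $1$,
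$$
\mathcal G_n(W)\ge\sqrt{a/2}\,\sqrt{D_n/n}.
$$
The right-hand side of (1) equals $(4+o(1))\sqrt{D_n/n}$, and $\sqrt{a/2}>4$. This proves the third claim. ∎
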